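# On the Limits of Speed Control for a Long Abreast Formation under Bearing Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how well speed control can hold a chain of $N$ unicycles abreast of a leader moving straight at constant speed. The chain starts in formation and uses constant bearing steering, perturbed by bounded estimation errors of small normalized size $\delta$. Over all causal speed laws, including centralized and nonlinear ones, we prove that the least worst-case error in speed and spacing is of order $\min\{\delta\log N,\sqrt\delta\}$. If $N\to\infty$ and $\delta\log^2N\to0$, it is asymptotic to $\pi^{-1}\delta\log N$. Hence no causal speed law has a linear disturbance gain independent of $N$. The best gain independent of $N$ is a square root, and an explicit oscillatory feedback attains it. All bounds hold for the nonlinear kinematics.

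## I. Introduction

Animals and vehicles that travel side by side regulate their speeds as well as their headings. Li, Liu and Halder [1] proposed a control architecture that separates the two tasks. Constant bearing (CB) steering keeps the leader abeam of the follower, and a speed law regulates the remaining shape variables. They discuss input-to-state stability (ISS) for two agents, treat bounded estimation errors in an appendix, and simulate a chain of five. We ask how robust a long chain can be made if their steering law is kept and the speed law is redesigned freely.

Error growth along vehicle strings is well studied. It is known for linear predecessor following [2], for local linear feedback on lattices [3], and for lateral control with onboard sensing [4]. The closest impossibility result is that of Farnam and Sarlette [5], which covers nonlinear, locally communicating discrete-time controllers. It assumes identical controllers and relative measurements, and the obstruction disappears when each vehicle knows its position relative to the leader. The obstruction found here persists when the entire state and its history are known.

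There is also a connection to analysis. The linearized chain obeys a divergence equation in time and agent index. Such an equation need not have a Lipschitz solution for bounded data [6], a fact closely related to Ornstein's non-inequality [7]. For polynomials of degree $N$, Kazaniecki and Wojciechowski [8] bound Ornstein's constant between multiples of $(\log N)^{1/2}$ and $\log N$. Those problems are linear and noncausal. Ours is nonlinear and causal, and we find its leading constant.

We make three contributions.

1. We prove a lower bound for every causal speed law (Prop. 3.1). The disturbance is a square wave along the chain whose phase performs a Cauchy random walk.
2. We construct a centralized speed law that attains the constant $1/\pi$ asymptotically when $\delta\log^2N$ is small (Prop. 4.1).
3. We give one feedback law whose errors are $O(\sqrt\delta)$ for all $N$ and all small $\delta$ (Prop. 4.2).

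Sec. II states the problem, Sec. III proves the lower bound, and Sec. IV constructs the controls. Sec. V combines them into the main result, and Sec. VI concludes. A geometric lemma is proved in the Appendix.

## II. Problem Formulation

### A. Agent Model

Agent $0$ is the leader, and agent $i=1,\dots,N$ travels to the right of agent $i-1$. Each obeys
$$\dot{\mathbf r}_i=v_i(\cos\theta_i,\sin\theta_i),\qquad \dot\theta_i=u_i .$$
Units are chosen so that the leader's speed and the desired spacing equal one.

**Assumption 1.** The leader moves as $\mathbf r_0(t)=(t,0)$, and $\mathbf r_i(0)=(0,-i)$, $\theta_i(0)=0$.

We extend the motion to $t<0$ as the perfect formation. Write $\mathbf r_i=(t+x_i,\,-i-y_i)$ and $\Delta x_i=x_i-x_{i-1}$. Thus $x_0=y_0=0$.

### B. Shape Dynamics

Define the length and tilt of link $i$ by $\mathbf r_{i-1}-\mathbf r_i=\rho_i(-\sin\phi_i,\cos\phi_i)$. Set
$$w_i=\phi_i-\theta_i,\qquad \beta_i=\theta_{i-1}-\phi_i,\qquad \phi_0=w_0=0 .$$
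The bearings used in [1] for this pair are $\alpha_1=-\frac\pi2-\beta_i$ and $\alpha_2=\frac\pi2+w_i$. Differentiation gives
$$\dot\rho_i=v_{i-1}\sin\beta_i+v_i\sin w_i,\qquad \rho_i\dot\phi_i=v_i\cos w_i-v_{i-1}\cos\beta_i. \tag{1}$$

The CB law with gain $\mu>0$ and rate estimation error $d_i$ is $u_i=-\mu\cos\alpha_2+\dot\phi_i-d_i$. As in the appendix of [1], it yields
$$\dot w_i=-\mu\sin w_i+d_i,\qquad |d_i(t)|\le\mu\delta, \tag{2}$$
with $d_i$ measurable. In the notation of [1], $\delta=M_{\alpha_2}/\mu_2$. For $\delta<1$ we have $|w_i|\le\arcsin\delta$, and the speeds do not affect $w$.

Near the formation, the condition that agent $i$ moves along its heading reads
$$\arctan\frac{\dot y_i}{1+\dot x_i}+\arctan\frac{\Delta x_i}{1+\Delta y_i}=w_i. \tag{3}$$
Conversely, suppose $(x,y)$ starts at zero and satisfies (3) with $\dot x,\dot y,\Delta x,\Delta y$ small. By uniqueness of solutions, it is the motion produced by the speeds $v_i=((1+\dot x_i)^2+\dot y_i^2)^{1/2}$.

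### C. Control Problem

A *speed law* assigns locally bounded measurable speeds $v_1,\dots,v_N$ to each disturbance $d$. It must be *causal*: the speeds on $[0,t]$ depend only on $d|_{[0,t]}$. This includes every well-posed feedback, with any memory and communication. The errors of a law are
$$\varepsilon_v=\sup_{d,i}\|v_i-1\|_\infty,\qquad \varepsilon_\rho=\sup_{d,i}\|\rho_i-1\|_\infty ,$$
where a collision counts as $\varepsilon_\rho\ge1$. Fix a weight $\lambda>0$. We seek
$$E_N(\delta)=\inf_{\text{speed laws}}\ \max\{\varepsilon_v/\lambda,\ \lambda\varepsilon_\rho\}.$$

Throughout, $N\ge2$ and $L=\log N$. Positive constants $c,C$ may depend on $\mu$ and $\lambda$, but not on $N$, $\delta$ or the law.

**Remark 1. The original speed law.** Linearize the leader-independent law of [1] and put $k=f'(\rho_0)>0$. On an undisturbed link, the transfer function from $\theta_{i-1}$ to $\theta_i$ is $(\mu_1s+k)/(s^2+\mu_1s+k)$. Its modulus exceeds one for $0<\omega^2<2k$. The linearized chain therefore amplifies such frequencies exponentially in $N$, by the mechanism of [2].

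## III. A Limit on Every Speed Law

Fix a speed law and put $\eta=\varepsilon_v+\varepsilon_\rho+\delta$. A Landau-type interpolation argument first controls the remaining bearing.

**Lemma 3.1.** If $\eta$ is sufficiently small, then $|\beta_i(t)|\le C\eta$ for all $i$ and $t$.

*Proof.* Let $\beta_*$ be the maximum of all $|\beta_i|$ up to a given time, and suppose $\beta_*\le1$. Since $\beta_i=\phi_{i-1}-w_{i-1}-\phi_i$, equations (1) and (2) give $|\dot\beta_i|\le C(\eta+\beta_*^2)$. Hence some $\beta_i$ has constant sign and modulus at least $\beta_*/2$ on an interval of length $c\beta_*/(\eta+\beta_*^2)$ preceding the maximum.

If $\beta_*$ exceeds a large multiple of $\eta$, then $\dot\rho_i$ has constant sign and modulus at least $c\beta_*$ on this interval. Thus $c\beta_*^2\le2\eta(\eta+\beta_*^2)$. In either case $\beta_*\le C\eta<1$, and continuity extends the bound to all times. ∎

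Small local errors do not force the headings of distant agents to be close, so we cannot simply linearize (3). The next lemma replaces linearization. We need some notation.

- $P$ is a power of two in $[N/(2L^2),N/L^2]$, and $\gamma=\eta^2+\eta/L^2$.
- $K$ is a fixed smooth probability density supported in $[0,1]$, rescaled to $[0,L^2]$. The operator $\mathcal K$ is convolution with $K(t)K(\sigma)$.
- $H$ is the Hilbert transform on $P$-periodic functions of $\sigma$, with multiplier $-\mathrm i\operatorname{sgn}\omega$.
- The symbol $\doteq$ denotes equality up to a function of $t$ alone.

The periodic kernel $HK$ is bounded by $C/(L^2+|\sigma|)$ for $|\sigma|\le P/2$. Therefore
$$\|H(K*h)\|_\infty\le CL\|h\|_\infty . \tag{4}$$

**Lemma 3.2.** Let $N$ be large and $\eta$ small. Suppose $d_i$ is $P$-periodic in $i$. Put $w(t,\sigma)=w_i(t)$ for $i-1<\sigma<i$, extended periodically. Then there are smooth functions $X,Y,\hat a,\hat b,\hat g$ of $(t,\sigma)$, $P$-periodic in $\sigma$, such that
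$$X_t\doteq\hat a,\qquad Y_\sigma\doteq\hat b,\qquad Y_t+X_\sigma\doteq\hat g,$$
$$|\hat a|\le\varepsilon_v+C\gamma L,\qquad |\hat b|\le\varepsilon_\rho+C\gamma L,\qquad |H\hat g-H\mathcal Kw|\le C\gamma L .$$
These functions depend causally on $d$. For fixed $N$, they and each of their derivatives are bounded uniformly in $t$ and $d$.

The proof is in the Appendix.

**Proposition 3.1.** There are $N_0,\eta_0>0$ such that, for $N\ge N_0$, every speed law with $\eta\le\eta_0$ satisfies
$$\frac{\varepsilon_v}{\lambda}+\lambda\varepsilon_\rho\ \ge\ \frac2\pi\,\delta\,(L-C\log L)-C\eta^2L-\frac{C\eta}{L}. \tag{5}$$

*Proof.* **The disturbance.** Let $A=H\partial_\sigma$, which has multiplier $|\omega|$. Let $\xi_t$ be the Cauchy process with $\mathbb E e^{\mathrm i\omega\xi_t}=e^{-\lambda|\omega|t}$. Its semigroup is $e^{-\lambda tA}$, and $\Pr(|\xi_t|>r)\le Ct/r$. Put
$$S(\sigma)=\operatorname{sgn}\sin(2\pi\sigma/P),\qquad \bar\xi_t=\lfloor\xi_{\lfloor t\rfloor}\rfloor,\qquad d_i(t)=\mu\delta\,S\big(i-\tfrac12-\bar\xi_t\big).$$
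Every realization is admissible. Only finitely many signals $d$ occur on a bounded time interval, so we need no measurability assumption on the speed law.

**A bounded quantity.** Take $X,Y$ from Lemma 3.2 and set $Z=X-\lambda HY$. Since $H^2=-1$ on functions of mean zero,
$$Z_t-\lambda AZ\doteq\hat a-\lambda^2\hat b-\lambda H\hat g .$$
Write $h^\sharp(t,\sigma)=\frac12\big(h(t,\sigma)-h(t,\sigma+P/2)\big)$. This operation removes functions of $t$ and does not increase the supremum norm.

By causality, $Z$ on $[n,n+1]$ is determined by $\xi_0,\xi_1,\dots,\xi_n$. For $t$ in this interval, the conditional expectation of $Z^\sharp(t,\xi_t)$ given these variables is $[e^{-\lambda(t-n)A}Z^\sharp(t,\cdot)](\xi_n)$. Differentiating gives
$$\frac{d}{dt}\,\mathbb E Z^\sharp(t,\xi_t)=\mathbb E\,(\hat a-\lambda^2\hat b-\lambda H\hat g)^\sharp(t,\xi_t).$$
Because $Z$ is bounded, the long-time average of the right side is zero. The bounds of Lemma 3.2 imply
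$$\liminf_{t\to\infty}\mathbb E\big[-(H\mathcal Kw)^\sharp(t,\xi_t)\big]\le\frac{\varepsilon_v}\lambda+\lambda\varepsilon_\rho+C\gamma L. \tag{6}$$

**The forcing.** Since $P/2$ is an integer, $S$ is constant on each cell $(i-1,i)$. From (2) and $|w-\sin w|\le C\delta^3$,
$$w(t,\sigma)=\delta\int_0^t\mu e^{-\mu(t-s)}S(\sigma-\bar\xi_s)\,ds+O(\delta^3).$$
The Fourier series of $S$ gives $-HS(\sigma)=\frac2\pi\log|\cot(\pi\sigma/P)|$. Thus $\ell=-K*HS$ satisfies $\ell^\sharp=\ell$ and $|\ell|\le CL$, and
$$\ell(\sigma)\ge\tfrac2\pi L-C\log L\qquad\text{for }|\sigma|\le L^3 .$$
Let $\nu$ be the convolution of $K$ with the density $\mu e^{-\mu t}$ on $t\ge0$. It is a probability density with mean at most $CL^2$. By (4),
$$-(H\mathcal Kw)^\sharp(t,\xi_t)=\delta\int_0^t\nu(t-s)\,\ell(\xi_t-\bar\xi_s)\,ds+O(\delta^3L).$$
We have $\Pr(|\xi_t-\bar\xi_s|>L^3)\le C(t-s+1)/L^3$. These events reduce the expected integral by at most $CL\cdot L^2/L^3=C$. So the left side of (6) is at least $\frac2\pi\delta(L-C\log L)-C\delta^3L$, which proves (5). ∎

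## IV. Control Design

### A. Attaining the Constant $1/\pi$

The linear part of (3) is
$$\dot y_i+\Delta x_i=z_i, \tag{7}$$
with input $z$. We solve it by spreading each input along the chain, over a width proportional to the elapsed time. The spreading profile is chosen according to the errors already accumulated. The following lemma supplies the profiles.

Let $\Diamond=\{e\in\mathbb R^2:|e_1|+|e_2|\le1\}$ and $m_e(s)=\lambda e_2-e_1s^2/\lambda$.

**Lemma 4.1.** For each $\kappa>0$ there are finitely many smooth, compactly supported probability densities $p_l$, $l\ge1$, and a Lipschitz partition of unity $(\omega_l)$ on $\Diamond$, such that
$$\int|(m_ep_l)'|\,ds<\frac1\pi+\kappa\qquad\text{whenever }\omega_l(e)>0 .$$

*Proof.* The integral is continuous in $e$. By compactness, it suffices to find one density for each $e$. Any density works for $e=0$.

For $e\ne0$ there is an open interval $U$ on which $m_e\neq0$ and $\int_U|m_e|^{-1}\ge2\pi$. Indeed, if $e_1e_2<0$, take $U=\mathbb R$, where the integral equals $\pi/\sqrt{|e_1e_2|}\ge2\pi$. Otherwise $m_e$ is constant or has a real zero, and we can make the integral infinite.

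Let $\chi\in C_c^\infty(U)$ increase from $0$ to $1$ and then decrease to $0$. For the density $p$ proportional to $\chi/|m_e|$,
$$\int|(m_ep)'|=2\Big/\!\int\frac{\chi}{|m_e|}.$$
Letting $\chi$ increase to the indicator of $U$ completes the proof. ∎

Let $\|(x,y)\|_*$ be the supremum of $|\dot x_i|,|\dot y_i|,|\Delta x_i|,|\Delta y_i|$ over $t\ge0$ and $1\le i\le N$. To select profiles we use the hyperbolic cosine potential from online vector balancing [9].

**Lemma 4.2.** For each $\kappa>0$ there is a causal map $T:z\mapsto(x,y)$, defined on continuous inputs with $\|z\|_\infty\le1$, with the following properties. Its values solve (7), vanish at $t=0$ and at $i=0$, and satisfy
$$\max\{|\dot x_i|/\lambda,\ \lambda|\Delta y_i|\}\le\Big(\frac1\pi+2\kappa\Big)L+C_\kappa . \tag{8}$$
Moreover, $T0=0$ and $\|Tz-T\tilde z\|_*\le C_\kappa L\|z-\tilde z\|_\infty$.

*Proof.* **Kernels.** Extend $z$ by zero outside $t\ge0$, $1\le i\le N$. Convolutions and $L^1$ norms are taken over $(t,n)\in[0,\infty)\times\mathbb Z$. Add to the densities of Lemma 4.1 a smooth density $p_0$ supported in $[1,2]$, and put
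$$\Psi_l(t,n)=\int_{-\infty}^{(n+1)/t}p_l(s)\,ds,\qquad D=(-\partial_t^2/\lambda,\ \lambda\Delta^2).$$
Then $\Psi_0=\mathbf 1_{n\ge0}$ for $t\le\frac12$, and $\Psi_0=0$ for $n+1\le t$.

Let $M$ be a large number, to be chosen in terms of $\kappa$, and let $J=\lceil\log_MN\rceil$. Choose a smooth $\chi$ supported in $[1,M]$ and equal to one on $[2,M/2]$, with $|\chi^{(k)}(t)|\le Ct^{-k}$ for $0\le k\le3$. For $1\le j\le J$ and $l\ge1$, set
$$\psi_{jl}=\chi(t/M^{j-1})\,(\Psi_l-\Psi_0).$$
Let $\mathbf 1_j$ be the indicator of $M^{j-1}\le t<M^j$. For large $M$, the kernels $\psi_{jl}$, $\Delta\psi_{jl}$, $D\psi_{jl}$ and $\mathbf 1_jD\Psi_0$ are supported in $|n|<M^{j+1}$.

For $t\ge1$ and $e\in\Diamond$, differentiation and Taylor's formula give
$$e\cdot D\Psi_l(t,n)=t^{-2}(m_ep_l)'\big((n+1)/t\big)+O_\kappa(t^{-3}),$$
and only $O_\kappa(t)$ sites contribute. Sum over $n$ and integrate in $t$. The two intervals where $\chi$ varies contribute $O_\kappa(1)$. Hence, whenever $\omega_l(e)>0$,
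$$\|e\cdot(\mathbf 1_jD\Psi_0+D\psi_{jl})\|_1\le\Big(\frac1\pi+\kappa\Big)\log M+C'_\kappa, \tag{9}$$
with $C'_\kappa$ independent of $M$. Fix $M$ so that also $C'_\kappa+\log4\le\kappa\log M$. From now on, $C_\kappa$ may depend on this $M$.

**Definition of $T$.** For $G=(G^1,G^2)\in\mathbb R^2$ let
$$\Phi(G)=J\log\big(2\cosh(G^1/J)+2\cosh(G^2/J)\big).$$
Then $\Phi(G)\ge\max_k|G^k|$, $\Phi(0)=J\log4$, $\nabla\Phi\in\Diamond$ and $|\nabla^2\Phi|\le C/J$. Starting from $G_J=0$, define functions of $(t,i)$ for $j=J,\dots,1$ by
$$\begin{aligned}
\Omega_{jl}&=\omega_l(\nabla\Phi(G_j))\,\mathbf 1_{i>2M^{j+1}},\\
B_j&=(\mathbf 1_jD\Psi_0)*z+\sum_lD\psi_{jl}*(\Omega_{jl}z),\\
G_{j-1}&=G_j+B_j .
\end{aligned}$$
Finally, set
$$x=-\partial_t\Psi_0*z-\sum_{j,l}\partial_t\psi_{jl}*(\Omega_{jl}z),\qquad y=\Delta\Psi_0*z+\sum_{j,l}\Delta\psi_{jl}*(\Omega_{jl}z).$$
This construction is causal. It solves (7) because $\Delta\Psi_0(0,n)=\mathbf 1_{n=0}$. The supports give $x_0=y_0=0$. Lags below $1$ contribute a bounded amount, and lags above $M^J$ do not affect agents $i\le N$. For these agents, therefore,
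$$(\dot x/\lambda,\ \lambda\Delta y)=G_0+O(1).$$

**Size.** The kernels defining $B_j$ have $L^1$ norm at most $C_\kappa$. A translation of length $r$ changes them by at most $C_\kappa rM^{-j}$ in $L^1$. Thus $|B_j|\le C_\kappa$, and $G_j=\sum_{k>j}B_k$ has Lipschitz constant at most $C_\kappa M^{-j}$.

Fix $(t,i)$, put $e=\nabla\Phi(G_j(t,i))$, and suppose $i>3M^{j+1}$. At every point contributing to $B_j(t,i)$, we then have $\Omega_{jl}=\omega_l(e)+O_\kappa(1/J)$. Using $\sum_l\omega_l(e)=1$, inequality (9) and Taylor's formula, we obtain at $(t,i)$
$$\Phi(G_{j-1})-\Phi(G_j)\le\Big(\frac1\pi+\kappa\Big)\log M+C'_\kappa+\frac{C_\kappa}J .$$
If $i\le M^{j-1}$, then $B_j(t,i)=0$. At most three other values of $j$ remain, and each increases $\Phi$ by at most $C_\kappa$. Summing gives
$$\Phi(G_0)\le\Big(\frac1\pi+2\kappa\Big)J\log M+C_\kappa ,$$
and (8) follows from $J\log M\le L+\log M$.

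**Lipschitz bound.** For two inputs in the unit ball,
$$\|B_j-\tilde B_j\|_\infty\le C_\kappa\big(\|z-\tilde z\|_\infty+J^{-1}\|G_j-\tilde G_j\|_\infty\big).$$
The discrete Grönwall inequality gives $\|G_j-\tilde G_j\|_\infty\le C_\kappa J\|z-\tilde z\|_\infty$. Hence the weights $\Omega_{jl}$ differ by at most $C_\kappa\|z-\tilde z\|_\infty$. In each of the $J$ blocks, the kernels obtained by applying $\partial_t^2$, $\partial_t\Delta$ or $\Delta^2$ have $L^1$ norm at most $C_\kappa$. Summing over blocks proves the last claim. ∎

**Proposition 4.1.** For each $\kappa>0$ there are $c_\kappa,C_\kappa>0$ such that
$$E_N(\delta)\le\delta\Big[\Big(\frac1\pi+\kappa\Big)L+C_\kappa\Big]\qquad\text{whenever }\delta L^2\le c_\kappa .$$

*Proof.* Write (3) as $\dot y+\Delta x+\mathcal R(x,y)=w$. Here $\mathcal R$ is a smooth function of $(\dot x_i,\dot y_i,\Delta x_i,\Delta y_i)$ that vanishes to second order at zero. Put $\delta_1=(1+\kappa)\delta$ and consider
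$$z\longmapsto\delta_1^{-1}\big[w-\mathcal R(\delta_1Tz)\big]$$
on the unit ball of bounded continuous inputs.

By Lemma 4.2, the term $\delta_1^{-1}\mathcal R(\delta_1Tz)$ has size and Lipschitz constant at most $C_\kappa\delta L^2$. Also $|w|\le\arcsin\delta$. For small $c_\kappa$, the map is therefore a contraction of the ball. Its fixed point depends causally on $w$, since every iterate starting from zero does.

The motion $(x,y)=\delta_1Tz$ solves (3) and so defines a speed law. Along it,
$$v_i-1=\dot x_i+O_\kappa(\delta^2L^2),\qquad \rho_i-1=\Delta y_i+O_\kappa(\delta^2L^2).$$
Apply (8) and rename $\kappa$. ∎

### B. Length Independence

For very long chains we use the quadratic terms of (3). If two neighbors oscillate fore and aft out of phase, the outer one drifts sideways. This is the familiar area effect behind steering with sinusoids [10].

Divide time into slots $[t_n,t_{n+1}]$, where $t_n=n\tau$, and put $s=2\pi(t-t_n)/\tau$. Agent $i\ge2$ is *served* in slot $n$ if $i\equiv n\pmod 3$. For each served agent prescribe
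$$x_{i-1}=h_i\sin s,\qquad x_i=\frac{h_i}{\pi}\operatorname{sgn}(y_i(t_n))\,(\cos s-\cos2s),\qquad h_i=\sqrt{|y_i(t_n)|}. \tag{10}$$
All other $x_i$ are zero. In every slot, agent $1$ also adds $\tau^{-1}y_1(t_n)(1-\cos s)$ to its prescribed $x_1$. These motions are realized by $v_i=(1+\dot x_i)/\cos\theta_i$.

Each agent needs a common clock, its heading and lateral offset relative to its nominal lane, and its successor's offset. The law does not depend on $N$ or $\delta$.

**Proposition 4.2.** There are absolute constants $\tau,\delta_0>0$ such that, for all $N$ and all $\delta\le\delta_0$, this law keeps $|v_i-1|$, $|\rho_i-1|$, $|\theta_i|$ and $|\beta_i|$ below $C\sqrt\delta$ at all times.

*Proof.* Let $\tau\le1$ and $\sqrt\delta\le c\tau$ with $c$ small. Constants are independent of $\tau$ until it is fixed. We show by induction that
$$|y_1(t_n)|\le\delta/9,\qquad |y_i(t_n)|\le\delta\quad(i\ge2).$$

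These bounds give $|x_i|\le C\sqrt\delta$ and $|\dot x_i|\le C\sqrt\delta/\tau\le\frac12$ during slot $n$. As long as all $|y_i|\le\frac14$, equation (3) gives $|\dot y_i|\le C\sqrt\delta$. Hence $|y_i|\le C\sqrt\delta$ throughout the slot, and (3) becomes
$$\dot y_i=-(1+\dot x_i)\Delta x_i+R_i,\qquad |R_i|\le C_0\delta .$$
Fix $\tau\le1/(9C_0)$. Every $x_i$ vanishes at both ends of the slot, so
$$y_i(t_{n+1})-y_i(t_n)=-\int\Delta x_i\,dt+\int\dot x_i\,x_{i-1}\,dt+\int R_i\,dt .$$
The last integral has modulus at most $\delta/9$.

The pulses (10) have mean zero. Their contribution to the middle integral is $-y_i(t_n)$ if $i$ is served. It is zero otherwise, because one of the two agents then has no pulse of the form (10).

The extra pulse of agent $1$ contributes $-y_1(t_n)$ for $i=1$, and at most $2\delta/9$ in modulus for $i=2$. Thus $|y_1(t_{n+1})|\le\delta/9$. Every other offset is cancelled once in three slots and acquires an error of at most $\delta/3$ per slot. This closes the induction.

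The stated estimates follow from the bounds on $x$, $\dot x$, $y$ and $w$. ∎

## V. Results

**Proposition 5.1.** Fix $\mu,\lambda>0$, and consider the chain under Assumption 1 with the steering dynamics (2). There are $c,C,\delta_0>0$ such that, for all $N\ge2$ and $0<\delta\le\delta_0$,
$$c\min\{\delta\log N,\sqrt\delta\}\ \le\ E_N(\delta)\ \le\ C\min\{\delta\log N,\sqrt\delta\}. \tag{11}$$
Moreover,
$$\frac{E_N(\delta)}{\delta\log N}\longrightarrow\frac1\pi\qquad\text{as }N\to\infty\text{ and }\delta\log^2N\to0 . \tag{12}$$

*Proof.* For the upper bound in (11), use Prop. 4.1 with $\kappa=1$ when $\delta L^2\le c_1$, and Prop. 4.2 otherwise.

For the lower bound, take any law and put $\varepsilon=\max\{\varepsilon_v/\lambda,\lambda\varepsilon_\rho\}$. We may assume $\varepsilon\le c\sqrt\delta$ with $c$ small, so that $\eta^2$ is a small multiple of $\delta$. For $N$ above a constant, (5) then gives $\varepsilon\ge c\delta L$.

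For the remaining $N$ it suffices to show $\varepsilon\ge c\delta$. Take $d_1\equiv\mu\delta$, so that $w_1(t)\ge\delta(1-e^{-\mu t})$. Lemma 3.1 and (1) give $|\beta_1|=|\phi_1|\le C(\varepsilon_v+\eta^2)$ on $[0,1]$. Integrating $\dot\rho_1$ over this interval yields $\varepsilon_\rho\ge c\delta-C(\varepsilon_v+\eta^2)$, as required.

For (12), Prop. 4.1 gives the upper limit. If $\varepsilon\le\delta L$, then $\eta\le C\delta L$, and (5) gives
$$\frac{\varepsilon}{\delta L}\ge\frac1\pi-\frac{C\log L}{L}-C\delta L^2 .$$
This gives the lower limit. ∎

**Remark 2. Speed–spacing trade-off.** The limit (12) does not depend on $\lambda$. Thus, in that regime and at any fixed ratio of the two tolerances, the smallest feasible tolerances satisfy, in the units of [1],
$$\frac{\text{speed tolerance}}{\text{leader speed}}\cdot\frac{\text{spacing tolerance}}{\rho_0}\ \sim\ \Big(\frac{M_{\alpha_2}\log N}{\pi\mu_2}\Big)^2 .$$

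**Remark 3. Consequence for ISS.** By (11), $\sup_NE_N(\delta)$ is of order $\sqrt\delta$. Any ISS estimate for speed and spacing that is uniform in $N$ must therefore have a gain of at least $c\sqrt\delta$ near zero. Our upper bounds concern a chain that starts in formation. They do not assert recovery from arbitrary initial errors.

## VI. Conclusion

Under CB steering with small bounded estimation errors, and with a straight leader, the best causal speed control holds an abreast chain with errors of order $\min\{\delta\log N,\sqrt\delta\}$. In the regime $N\to\infty$, $\delta\log^2N\to0$, the leading constant is $1/\pi$. Extra sensing or communication in the speed loop cannot improve these bounds, so a linear gain independent of length requires a different steering law.

The law attaining $1/\pi$ is centralized, and the square-root law uses lane offsets. Whether relative measurements alone can achieve the same performance remains open, as do upper bounds for a turning leader.

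## Appendix: Proof of Lemma 3.2

We use the geometric rigidity theorem [11, Thm. 3.1]. There is an absolute constant $C$ such that, for every square $Q$ and every $F\in W^{1,2}(Q;\mathbb R^2)$, some $R\in SO(2)$ satisfies
$$\int_Q|\nabla F-R|^2\le C\int_Q\operatorname{dist}^2(\nabla F,SO(2)).$$

**Step 1: the strain of the chain.** On $\mathbb R\times[0,N]$, let $F(t,\sigma)$ interpolate the points $(t+x_i,\ i+y_i)$ linearly in $\sigma$. For $i-1<\sigma<i$ we have $F_\sigma=\rho_i(\sin\phi_i,\cos\phi_i)$. There, $F_t$ is a convex combination of the vectors $v_k(\cos\theta_k,-\sin\theta_k)$ for $k=i-1,i$. Lemma 3.1 gives $\operatorname{dist}(\nabla F,SO(2))\le C\eta$.

Define
$$a=\tfrac12(|F_t|^2-1),\qquad b=\tfrac12(|F_\sigma|^2-1),\qquad g=F_t\cdot F_\sigma .$$
Then $|a|\le\varepsilon_v+C\eta^2$, $|b|\le\varepsilon_\rho+C\eta^2$ and $|g|\le C\eta$. Since $F_t(t,\sigma)=F_t(t,i)-(i-\sigma)\partial_tF_\sigma$,
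$$g=v_i\rho_i\sin w_i-\partial_t[(i-\sigma)b]=w+O(\eta^2)-\partial_t[(i-\sigma)b]. \tag{A-1}$$

Consider the distribution $\Gamma=a_{\sigma\sigma}+b_{tt}-g_{t\sigma}$. On a square $Q$ of side $s$ in the strip, rigidity gives $R^{\mathsf T}F=\mathrm{id}+U$ with $\int_Q|\nabla U|^2\le C\eta^2s^2$. Up to terms bounded by $C|\nabla U|^2$,
$$a=\partial_tU_1,\qquad b=\partial_\sigma U_2,\qquad g=\partial_\sigma U_1+\partial_tU_2 .$$
These linear terms cancel in $\Gamma$. Hence
$$|\langle\Gamma,\psi\rangle|\le C\eta^2s^2\|\nabla^2\psi\|_\infty\qquad\text{for smooth }\psi\text{ supported in }Q. \tag{A-2}$$

**Step 2: averaging over periods.** Fix a smooth probability density $\zeta_0$ supported in $(\frac13,\frac23)$, and put
$$\zeta(\sigma)=\frac1N\int_0^P\zeta_0\Big(\frac{\sigma-r}N\Big)dr,\qquad \Pi h(t,\sigma)=\sum_{k\in\mathbb Z}(\zeta h)(t,\sigma+kP).$$
Then $\zeta\ge0$, $\Pi1=1$ and $|\zeta^{(k)}|\le CP/N^{k+1}$ for $k\le2$. Set
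$$\tilde a=\mathcal K\Pi a,\qquad \tilde b=\mathcal K\Pi b,\qquad \hat g=\mathcal K\Pi g .$$
The bounds on $a$ and $b$ pass to $\tilde a$ and $\tilde b$. Periodicity gives $\Pi w=w$. Smoothing in time reduces the last term of (A-1) to $O(\eta/L^2)$. By (4), it follows that $|H\hat g-H\mathcal Kw|\le C\gamma L$.

Let $\tilde\Gamma=\tilde a_{\sigma\sigma}+\tilde b_{tt}-\hat g_{t\sigma}$. Then $\tilde\Gamma=\mathcal K\Gamma_\Pi$, where $\Gamma_\Pi$ is the sum of the $P$-translates of
$$\zeta\Gamma+2(\zeta'a)_\sigma-\zeta''a-(\zeta'g)_t .$$
Suppose $\psi$ is supported in a square of side $s\le2P$, with $|\nabla^k\psi|\le Cs^{-2-k}$ for $k\le2$. Only $O(N/P)$ translates of this square meet the support of $\zeta$, and for large $N$ they lie in the strip. Apply (A-2) to $\zeta$ times each translate of $\psi$, and integrate by parts in the other terms. This gives
$$|\langle\Gamma_\Pi,\psi\rangle|\le C\Big(\frac{\eta^2}{s^2}+\frac{\eta}{Ns}\Big)\le\frac{C\gamma}{s^2}. \tag{A-3}$$

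**Step 3: removing the defect causally.** We use a dyadic decomposition of Littlewood–Paley type with one-sided kernels. Choose a smooth $q$ supported in $[0,1]$ with $\int q=1$ and $\int rq(r)\,dr=0$. Write $P=2^m$. Put $q_j(r)=2^{-j}q(2^{-j}r)$ for $0\le j\le m$, and let $q_{-1}$ be the Dirac mass at zero.

Let $\mathcal Q_j$ be convolution with $q_j\otimes q_j$. The kernel of $\mathcal Q_j\mathcal K$ is admissible in (A-3) with $s=2^j+L^2$, so
$$\|\mathcal Q_j\tilde\Gamma\|_\infty\le C\gamma4^{-j},\qquad -1\le j\le m .$$

The measure $q_{j-1}-q_j$ has zero mass and zero first moment. It therefore equals $k_j''$ for some $k_j$ supported in $[0,2^j]$ with $\|k_j\|_1\le C4^j$. Hence $\mathcal Q_{j-1}-\mathcal Q_j$ has kernel
$$\partial_t^2(k_j\otimes q_{j-1})+\partial_\sigma^2(q_j\otimes k_j).$$
Now use the telescoping identity
$$\tilde\Gamma=\sum_{j=0}^m(\mathcal Q_{j-1}-\mathcal Q_j)(\mathcal Q_{j-1}+\mathcal Q_j)\tilde\Gamma+\mathcal Q_m^2\tilde\Gamma .$$
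Each summand is $\partial_\sigma^2$ of a function of size $O(\gamma)$ plus $\partial_t^2$ of a function of size $O(\gamma)$. The last term is $O(\gamma/P^2)$. Apart from its mean in $\sigma$, it is therefore $\partial_\sigma^2$ of a periodic function of size $O(\gamma)$. We obtain
$$\tilde\Gamma\doteq a^*_{\sigma\sigma}+b^*_{tt},\qquad |a^*|+|b^*|\le C\gamma L .$$

Set $\hat a=\tilde a-a^*$ and $\hat b=\tilde b-b^*$. These satisfy the required bounds, and $\hat a_{\sigma\sigma}+\hat b_{tt}\doteq\hat g_{t\sigma}$.

Let $I$ subtract the mean in $\sigma$ and then take the antiderivative of mean zero. Define
$$Y=I\hat b,\qquad X=I(\hat g-Y_t).$$
Then $Y_\sigma\doteq\hat b$, $X_\sigma+Y_t\doteq\hat g$, and $X_t=I^2(\hat g_{t\sigma}-\hat b_{tt})\doteq\hat a$.

Every kernel used is supported in $t\ge0$, so all these functions are causal. They are obtained from uniformly bounded functions by applying $\mathcal K$, followed by derivatives, $I$, and convolutions with finite measures. Thus they are smooth, and each derivative is bounded uniformly in $t$ and $d$. ∎
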